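\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Functional Adaptive Huber Regression from Few Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noise has only a $(1+\kappa)$-th moment with $\kappa<1$, the adaptive Huber estimator for functional linear regression has a slower rate than least squares has under finite variance. We ask how many of the $n$ predictor curves must be recorded if the scalar responses can be seen first. We find the minimax rate over all sequential ways of choosing $m$ curves. It shows that heavy tails raise the number of responses needed for a given accuracy, but not the number of curves. A polynomially small fraction of the curves, drawn with probability proportional to the size of the response, already gives the full-data rate. We also find the minimax rate of every monotone sampling rule, and show that stratified sampling with a fixed number of strata is polynomially suboptimal. Finally, for Gaussian curves with known covariance, we obtain the exact asymptotic minimax risk when curves are scarce. It is Pinsker's, with the standard deviation replaced by the mean absolute deviation of the response about its median.
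\end{abstract}

\section{Introduction}
Functional linear regression (FLR) relates a scalar response to a predictor that is a whole curve \citep{hall07,cai12}. The two are often not equally easy to obtain. A medical cost may be on file for every member of a cohort, whereas the curve, such as the spectrum of a stored specimen, has to be measured unit by unit. Responses of this kind also tend to be skewed and heavy-tailed, and it is usually their mean that is of interest.

For such responses, \citet{peng24} combined Tikhonov regularization with the adaptive Huber loss of \citet{sun20}. If the noise has a bounded conditional moment of order $1+\kappa$, $0<\kappa\le1$, their prediction error is of order $n^{-1/(q+b)}$. Here $q=1+1/\kappa$, and $b>0$, defined in Section \ref{sec:upper}, measures the complexity of the slope function. The least-squares rate is the case $q=2$. Thus an accuracy $\omega$ takes $\omega^{-(q+b)}$ observations, against $\omega^{-(2+b)}$ under finite variance.

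This paper asks whether the additional observations have to come with curves. Suppose that we see $n$ responses and may then record $m$ curves of our choice. We show that the minimax prediction error, over all choices and all estimators, is of order
\begin{equation}\label{eqn:main}
n^{-\frac1{q+b}}+m^{-\frac1{2+b}}.
\end{equation}
The second term is the least-squares rate, however small $\kappa$ is. Consequently, an order of
\[
m_*=n^{\frac{2+b}{q+b}}
\]
curves is necessary and sufficient for the full-data rate, and $m_*=o(n)$ exactly when $\kappa<1$. For example, with Brownian curves, a slope in an $L^2$ ball and $\kappa=1/4$, the full-data rate $n^{-1/6}$ is attained with $\sqrt n$ curves. A uniform subsample of that size gives only $n^{-1/12}$. We also characterize the monotone rules that are optimal, and compute the exact constant when $m=o(m_*)$.

Three lines of earlier work are closest to ours.
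\begin{itemize}
\item (Works on regression without a variance) \citet{tajdini26} proved matching upper and lower bounds in finite dimension, and \citet{li26} studied minimax rates for heavy-tailed nonparametric regression. The first term of \eqref{eqn:main} is the functional counterpart of such complete-data rates. \citet{wu26} improved on the rate of \citet{peng24} by borrowing complete observations from related populations. Our improvement, measured in curves, uses only additional scalars.

\item (Works on subsampling in FLR) \citet{liu23} chose sampling probabilities to minimize an asymptotic variance, and \citet{he22} chose them to preserve the principal subspace. Both aim to save computation, and both need all $n$ curves to form the probabilities. We show that choosing which responses to use by looking at the curves cannot change the heavy-tailed exponent for Gaussian curves.

\item (Works on two-phase sampling) Measuring an expensive variable on a subsample chosen from a cheap one goes back to \citet{neyman38}. Sampling in proportion to size and weighting by inverse probabilities are due to \citet{hansen43} and \citet{horvitz52}, and it is classical that together they turn a second moment into a squared first moment. Our upper bounds build on this idea. For parametric regression, \citet{zhou02} studied sampling stratified on the response, and \citet{tao20} derived efficient designs. There the design affects the asymptotic variance but not the rate. The nearest analogue of our saving is in imbalanced logistic regression, where most controls can be discarded \citep{fithian14,wang20}. We know of no earlier minimax theory for two-phase regression under infinite variance.
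\end{itemize}

Section \ref{sec:upper} introduces the estimator and bounds its error. Section \ref{sec:lower} gives the lower bounds and identifies the optimal rules, and Section \ref{sec:sharp} gives the exact constant. Section \ref{sec:rkhs} treats the RKHS setting, and Section \ref{sec:con} concludes.

\textit{Notations}. The inner product and norm of $L^2[0,1]$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a real random variable, $\|U\|_{L^k}=(E|U|^k)^{1/k}$. We write $P_n$ for the empirical measure and $\KL$ for the Kullback--Leibler divergence. The positive constants $c,C$ may change from line to line. They never depend on $n$, $m$, the tuning parameters or the sampling rule, and $\asymp$ means equality up to such constants.

\section{Functional Huber regression based on response-dependent sampling}\label{sec:upper}
Let $(X_i,y_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(X,y)$, where
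\[
y=\langle X,f_0\rangle+\ep
\]
and $X$ is a centered random element of $L^2[0,1]$. Its covariance operator $\Gamma$ has eigenvalues $s_1\ge s_2\ge\cdots>0$ and an orthonormal basis of eigenfunctions $e_j$. Put $\calN(\lambda)=\sum_js_j/(s_j+\lambda)$. Following \citet{peng24}, we measure errors by $\|h\|_\lambda=\|(\Gamma+\lambda)^{1/2}h\|$, which dominates both the prediction error $\|\Gamma^{1/2}h\|$ and $\sqrt\lambda\|h\|$.

A \emph{rule} is a nondecreasing function $\pi:[1,\infty)\to(0,1]$ with $n\pi(1)\ge1$. Let $u_i=\max\{1,|y_i|\}$. Given the sample, we draw independent Bernoulli variables $D_i$ with means $\pi(u_i)$, and record $X_i$ only if $D_i=1$. With $w_i=D_i/\pi(u_i)$, the estimator is
\begin{equation}\label{eqn:est}
\wh f=\argmin_f\ \frac1n\sum_{i=1}^nw_iH_\gamma(y_i-\langle X_i,f\rangle)+\lambda\|f\|^2,
\end{equation}
where $H_\gamma(x)=x^2/2$ for $|x|\le\gamma$ and $H_\gamma(x)=\gamma|x|-\gamma^2/2$ otherwise. The rule will enter the error only through
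\[
V_\pi(\gamma)=\sup_{1\le t\le\gamma}\frac{t^{1-\kappa}}{\pi(t)}.
\]

We work under the following assumptions.
\begin{itemize}
\item[(A)] $E\|X\|^2<\infty$, and $\|\langle X,h\rangle\|_{L^4}\le K\|\Gamma^{1/2}h\|$ for all $h$.
\item[(B)] $f_0=\Gamma^rg_0$ with $r\ge0$ and $\|g_0\|\le R$.
\item[(C)] $\calN(\lambda)\le C\lambda^{-\beta}$ for some $\beta\in(0,1]$.
\item[(D)] $E[\ep|X]=0$ and $E[|\ep|^{1+\kappa}|X]\le1$ for some $\kappa\in(0,1]$.
\end{itemize}
Exponential tails require one more.
\begin{itemize}
\item[(E)] $\|\langle X,h\rangle\|_{L^k}\le K\sqrt k\,\|\Gamma^{1/2}h\|$ for all $h$ and all $k\ge2$.
\end{itemize}
Throughout the paper,
\[
q=1+\frac1\kappa,\qquad b=\frac{2\beta}{2r+1}.
\]

\begin{rmk}
Assumptions (A)--(D) are those of \citet{peng24}, with the unit of the response chosen so that the moment bound equals one. The noise may be asymmetric and may depend on $X$ arbitrarily. Gaussian curves satisfy (A) and (E). The estimator does not use $\Gamma$.
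\end{rmk}

\begin{thm}\label{thm:upper}
Assume (A), (B) with $r\le1/2$, and (D). For a rule $\pi$, $\gamma\ge4$ and $0<\lambda\le s_1$, let
\[
\omega=\sqrt{\frac{V_\pi(\gamma)\calN(\lambda)}n}+\lambda^{r+1/2}+\gamma^{-\kappa}.
\]
For $1\le x\le c/\omega$, with probability at least $1-2x^{-2}$,
\[
\|\wh f-f_0\|_\lambda\le Cx\omega.
\]
If also (E) holds and $\gamma^{2\kappa}V_\pi(\gamma)\le n$, the probability is at least $1-3e^{-x}$.
\end{thm}

\begin{rmk}\label{rmk:rate}
Since $\pi$ is nondecreasing,
\begin{equation}\label{eqn:scale}
V_\pi(\gamma)\le V_\pi(a\gamma)\le a^{1-\kappa}V_\pi(\gamma)\qquad(a\ge1).
\end{equation}
So $V_\pi$ is continuous, and the equation $n\omega^{2+b}=V_\pi(\omega^{-1/\kappa})$ has a unique solution $\omega_\pi\in(0,1]$. For any $\omega\in(0,1]$,
\begin{equation}\label{eqn:char}
\omega_\pi\le\omega\iff n\pi(t)\ge\omega^{-2-b}\,t^{1-\kappa}\ \text{ for all }1\le t\le\omega^{-1/\kappa}.
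\end{equation}
Suppose that (C) holds and $\omega_\pi\to0$. Take $\gamma=4\omega_\pi^{-1/\kappa}$ and $\lambda=\omega_\pi^{2/(2r+1)}$. Then $V_\pi(\gamma)\le4n\omega_\pi^{2+b}$ and $\calN(\lambda)\le C\omega_\pi^{-b}$, and the conditions on $\gamma$ and $\lambda$ eventually hold. The prediction error is $O_p(\omega_\pi)$ and the $L^2$ error is $O_p(\omega_\pi^{2r/(2r+1)})$.
\end{rmk}

\begin{rmk}\label{rmk:prop}
The uniform rule $\pi\equiv m/n$ has $\omega_\pi=m^{-1/(q+b)}$. The \emph{proportional rule} $\pi(t)=\min\{1,\rho t\}$ has $V_\pi(\gamma)=\max\{\gamma^{1-\kappa},1/\rho\}$, so that
\[
\omega_\pi=\max\big\{n^{-1/(q+b)},\,(n\rho)^{-1/(2+b)}\big\}.
\]
We have $Eu_i\le C_0:=2+Rs_1^{r+1/2}$. With $\rho=m/(2C_0n)$, the number of recorded curves is binomial with mean at most $m/2$, and it exceeds $m$ with probability at most $e^{-m/6}$. Recording nothing on that event gives the upper bound in \eqref{eqn:main} under a strict budget. The rule does not depend on $\kappa$.
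\end{rmk}

\begin{rmk}
For $\pi\equiv1$ we recover the bound of \citet{peng24}, without their factor $\log n$ in the exponential bound and without their condition $\calN(\lambda)/(n\lambda)\to0$. Dropping this condition is needed here, since its analogue $\calN(\lambda)/(m\lambda)\to0$ fails when $r=0$ and $m\le m_*$. We localize by convexity as they do, but bound the curvature by a truncated process in the manner of \citet{mendelson15}.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Write $\psi=H_\gamma'$, $V=V_\pi(\gamma)$, $\calN=\calN(\lambda)$, $\mu=\langle X,f_0\rangle$ and $Z=(\Gamma+\lambda)^{-1/2}X$. Then $E[w|X,y]=1$, $w\le1/\pi(1)\le V$ and $E\|Z\|^2=\calN\ge1/2$. The objective $\Phi$ in \eqref{eqn:est} satisfies
\begin{equation}\label{eqn:grad}
\langle\nabla\Phi(f_0+h),h\rangle=B(h)+2\lambda\|h\|^2-\langle S,(\Gamma+\lambda)^{1/2}h\rangle+2\lambda\langle f_0,h\rangle,
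\end{equation}
where
\[
B(h)=P_n\,w\{\psi(\ep)-\psi(\ep-\langle X,h\rangle)\}\langle X,h\rangle,\qquad S=P_n\,w\psi(\ep)Z.
\]

\noindent\textbf{Step 1.} We bound $B$ from below.

The product $\{\psi(\ep)-\psi(\ep-a)\}a$ is nonnegative. As $\gamma\ge4$, it is at least $\min\{a^2,4\}$ when $|\ep|\le2$. So for $\|g\|_\lambda=1$ and $0<\ell\le2/K^2$,
\[
B(\ell g)\ge\ell^2P_nF_g,\qquad F_g=w\,I\{|\ep|\le2\}\min\{\langle X,g\rangle^2,K^4\}.
\]
Using $P(|\ep|\le2|X)\ge1/2$, the inequality $\min\{a^2,K^4\}\ge a^2-a^4/(4K^4)$ and (A), we get $EF_g\ge\frac38\|\Gamma^{1/2}g\|^2$.

Let $\Delta=\sup_{\|g\|_\lambda=1}|P_nF_g-EF_g|$. Given $w$ and $\ep$, $F_g$ is a $2K^2$-Lipschitz function of $w\langle X,g\rangle$ that vanishes at zero. Symmetrization and contraction \citep[Theorem 4.12]{ledoux91} give
\[
E\Delta\le C\big(E[w^2\|Z\|^2]/n\big)^{1/2}\le C\sqrt{V\calN/n}\le C\omega.
\]
Also $0\le F_g\le K^4V$ and $EF_g^2\le K^8V$. Talagrand's inequality \citep{bousquet02} therefore gives, with probability at least $1-e^{-x}$,
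\[
\Delta\le C\big(E\Delta+\sqrt{Vx/n}+Vx/n\big)\le Cx\omega\le\tfrac18,
\]
where we used $V/n\le2\omega^2$ and $x\omega\le c$. On this event,
\begin{equation}\label{eqn:curv}
B(h)+2\lambda\|h\|^2\ge\tfrac14\|h\|_\lambda^2\quad\text{whenever }\|h\|_\lambda\le2/K^2.
\end{equation}

\noindent\textbf{Step 2.} We show that $\|S\|\le Cx\omega$.

By Lemma \ref{lem:weight}, $\|ES\|\le\gamma^{-\kappa}\sup_{\|g\|_\lambda=1}E|\langle X,g\rangle|\le\gamma^{-\kappa}$. Minkowski's inequality, applied to $\|Z\|^2=\sum_j\langle X,e_j\rangle^2/(s_j+\lambda)$, gives $(E\|Z\|^4)^{1/2}\le K^2\calN$. Hence Lemma \ref{lem:weight} and the Cauchy--Schwarz inequality yield
\[
nE\|S-ES\|^2\le V\,E[(1+|\mu|)\|Z\|^2]\le CV\calN.
\]
By Chebyshev's inequality, the claim holds with probability at least $1-x^{-2}$.

Under (E), the $L^{2k}$ norms of $\|Z\|$ and $1+|\mu|$ are at most $C\sqrt{k\calN}$ and $C\sqrt k$. So $\xi=w\psi(\ep)Z$ satisfies, for all integers $k\ge2$,
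\[
E\|\xi-E\xi\|^k\le\tfrac12k!\,A_1A_2^{k-2},\qquad A_1=CV\calN,\quad A_2=CV\gamma^\kappa\sqrt\calN.
\]
Under this moment condition, Bernstein's inequality in Hilbert space \citep{pinelis86} states that $\|S-ES\|\le C(\sqrt{A_1x/n}+A_2x/n)$ with probability at least $1-2e^{-x}$. As $\gamma^{2\kappa}V\le n$, we have $A_2/n\le C\sqrt{V\calN/n}$, and the claim follows.

\noindent\textbf{Step 3.} We combine the two bounds.

For $r\le1/2$ we have $\lambda s^r\le\lambda^{r+1/2}(s+\lambda)^{1/2}$ for all $s>0$, so $\lambda|\langle f_0,h\rangle|\le R\lambda^{r+1/2}\|h\|_\lambda$. The last two terms of \eqref{eqn:grad} thus sum to at least $-C_1x\omega\|h\|_\lambda$ for some constant $C_1$. Take $\ell=5C_1x\omega$, which is at most $2/K^2$ if $c$ is small. By \eqref{eqn:curv}, the expression \eqref{eqn:grad} is positive whenever $\|h\|_\lambda=\ell$. By convexity, $\Phi$ increases along every ray from $f_0$ beyond this sphere. Hence $\|\wh f-f_0\|_\lambda\le\ell$. \hfill$\Box$

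\medskip
The rule sees the response, while the loss acts on the residual. The next lemma shows that this mismatch costs only powers of $1+|\mu|$.

\begin{lem}\label{lem:weight}
Under (D), $|E[w\psi(\ep)|X]|\le\gamma^{-\kappa}$, and for $k\ge2$,
\[
E[|w\psi(\ep)|^k|X]\le V(V\gamma^\kappa)^{k-2}(1+|\mu|)^{k-1}.
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:weight}.}
The first bound follows from $E[w\psi(\ep)|X]=E[\psi(\ep)-\ep|X]$ and $|\psi(\ep)-\ep|\le|\ep|^{1+\kappa}\gamma^{-\kappa}$. For the second, put $t=\min\{u,\gamma\}$. Then $|\psi(\ep)|\le\min\{\gamma,|y|+|\mu|\}\le t(1+|\mu|)$ and $\pi(u)\ge\pi(t)$, so that $|\psi(\ep)|^{1-\kappa}/\pi(u)\le V(1+|\mu|)$. It follows that
\begin{align*}
E[|w\psi(\ep)|^k|X,y]&=\Big(\frac{|\psi(\ep)|^{1-\kappa}}{\pi(u)}\Big)^{k-1}|\psi(\ep)|^{1+\kappa+\kappa(k-2)}\\
&\le\{V(1+|\mu|)\}^{k-1}\gamma^{\kappa(k-2)}|\ep|^{1+\kappa}.
\end{align*}
Now take the expectation given $X$. \hfill$\Box$

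\section{Lower bounds and optimal sampling rules}\label{sec:lower}
We now allow more general ways of collecting the data.
\begin{itemize}
\item An \emph{$m$-design} sees $y_1,\ldots,y_n$ and then records at most $m$ curves, one at a time. Each choice may be randomized and may depend on everything seen so far.
\item An $m$-design is \emph{$J$-stratified} if, after seeing the responses, it cuts $[0,\infty)$ into $J$ intervals and chooses a sample size for each. It then draws a simple random sample from the units whose $|y_i|$ lies in each interval.
\item A \emph{reversed $m$-design} sees all $n$ curves and then records at most $m$ responses, one at a time. Subsampling by leverage scores is an example.
\end{itemize}
An estimator may use all that was seen, as well as $\Gamma$. We assume
\begin{itemize}
\item[(F)] $X$ is Gaussian and $s_j\asymp j^{-1/\beta}$ for some $\beta\in(0,1)$.
\end{itemize}
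This implies (A), (C) and (E). For fixed $\Gamma,r,R,\kappa$, let $\calP$ be the set of laws of $(X,y)$ satisfying (B), (D) and (F). For $\kappa<1$ define
\[
\vartheta=\frac{1+\kappa}{1-\kappa},\qquad q_J=2+\frac2{\vartheta^J-1},
\]
so that $q=q_1>q_2>\cdots>2$.

\begin{thm}\label{thm:lower}
Assume (F), let $r\ge0$, and fix $c_1>0$ and $J\ge1$. Suppose that the data are collected by
\begin{itemize}
\item[(i)] a rule $\pi$, and $\omega=\min\{\omega_\pi,(\log n)^{-1/2}\}$; or
\item[(ii)] any $m$-design, $m\ge1$, and $\omega=\max\{n^{-1/(q+b)},m^{-1/(2+b)}\}$; or
\item[(iii)] any reversed $m$-design, $m\ge n^{c_1}$, and $\omega=(m\log^{q/2}n)^{-1/(q+b)}$; or
\item[(iv)] any $J$-stratified $m$-design, $m\ge n^{c_1}$, $\kappa<1$, and $\omega=(m\log^{q/2}n)^{-1/(q_J+b)}$.
\end{itemize}
Then, for all large $n$, every estimator $\wt f$ satisfies
\[
\sup_{P\in\calP}P\big(\|\Gamma^{1/2}(\wt f-f_0)\|\ge c\omega\big)\ge\frac12,\qquad
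\sup_{P\in\calP}P\big(\|\wt f-f_0\|\ge c\omega^{\frac{2r}{2r+1}}\big)\ge\frac12.
\]
\end{thm}

\begin{rmk}
Let $r\le1/2$. Part (ii) and Remark \ref{rmk:prop} establish \eqref{eqn:main}, and show that sequential choice does not improve the rate. Part (i) and Remark \ref{rmk:rate} show that \eqref{eqn:est} is rate-optimal in both norms under every rule with $\omega_\pi\le(\log n)^{-1/2}$. By (iii), the roles of curves and responses cannot be exchanged.
\end{rmk}

To compare rules, define the cost of $\pi$ as the largest expected number of recorded curves, $M(\pi)=\sup_{\calP}nE\pi(u)$.

\begin{cor}\label{cor:rules}
Assume (F).
\begin{itemize}
\item[(a)] As $m\to\infty$, a sequence of rules has $M(\pi)=O(m)$ and $\omega_\pi=O(m^{-1/(2+b)})$ if and only if, for some constants $c',C'>0$,
\[
c'\,t^{1-\kappa}\le\frac nm\,\pi(t)\le C'\,t^{1+\kappa},
\]
the left inequality for $1\le t\le m^{1/(\kappa(2+b))}$ and the right one for all $t\ge1$.
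\item[(b)] Let $\kappa<1$ and $n^{-1/(q+b)}\le\omega<1$. Among rules that take at most $J$ values and have $\omega_\pi\le\omega$, the least cost is of order $\omega^{-(q_J+b)}$, with constants free of $J$.
\end{itemize}
\end{cor}

\begin{rmk}
Among powers of $t$, only the first lies between the bounds in (a) for every $\kappa$, which singles out the proportional rule. Part (b) shows that the exponent in Theorem \ref{thm:lower}(iv) is attained when $r\le1/2$. The common practice of oversampling the extreme responses at a single rate is the case $J=2$. It improves the exponent, but only to $q_2$. A step rule reaches the optimal cost $\omega^{-(2+b)}$ only with $\log\log(1/\omega)/\log\vartheta-O(1)$ steps, and this many suffice.
\end{rmk}

Both proofs use the following grid, which resembles those used for batched bandits \citep{perchet16}. For $\gamma>1$ and $0\le k\le J$, let $t_k=\gamma^{(\vartheta^k-1)/(\vartheta^J-1)}$. Then
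\begin{equation}\label{eqn:grid}
1=t_0<\cdots<t_J=\gamma,\qquad t_k^{1-\kappa}/t_{k-1}^{1+\kappa}=\gamma^{\kappa(q_J-2)}.
\end{equation}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}

\noindent\textbf{Step 1.} We reduce the problem to bounding a divergence.

Let $d=\lceil64\omega^{-b}\rceil$ and $\alpha=c_0\omega$, where $c_0\le1/6$ is a small constant. By the Varshamov--Gilbert bound, there are at least $e^{d/8}$ vectors $\tau\in\{-1,1\}^d$ at mutual Hamming distance at least $d/4$. For these $\tau$ and $1\le k\le J$, put
\[
f_\tau^{k}=\frac\alpha{\sqrt d}\sum_{j=1}^d\tau_j\,s_{kd+j}^{-1/2}\,e_{kd+j}.
\]
Then $\|\Gamma^{-r}f_\tau^k\|\le C\alpha d^{1/b}\le R/J$ for small $c_0$. For fixed $k$, two of these functions are at least $\alpha$ apart in prediction norm, and at least $\alpha s_d^{-1/2}\ge c\,\omega^{2r/(2r+1)}$ apart in $L^2$. Moreover, $\langle X,f^k_\tau\rangle\sim N(0,\alpha^2)$ for every $\tau$. In Steps 2--4 we take $f_0=f^1_\tau$ and $\mu=\langle X,f_0\rangle$.

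Suppose that the laws $P_\tau$ of the collected data satisfy
\begin{equation}\label{eqn:fano}
\KL(P_\tau\|P_*)\le Cc_0^2\,\omega^{-b}
\end{equation}
for some $P_*$ free of $\tau$, with $C$ free of $c_0$. For small $c_0$ this is at most $d/64$. By Fano's inequality \citep[Chapter 2]{tsybakov09}, any guess of a uniformly drawn $\tau$ is then wrong with probability at least $1-(d/64+\log2)/(d/8)>3/4$. Taking as the guess the hypothesis nearest to $\wt f$ gives both conclusions. It is enough to verify \eqref{eqn:fano} in an \emph{auxiliary model} under which the law of the whole sample is within total variation $o(1)$ of its law under a member of $\calP$ with the same slope.

\noindent\textbf{Step 2.} We prove (i).

Since $\omega\le\omega_\pi$, we have $V_\pi(\omega^{-1/\kappa})\ge n\omega^{2+b}$. So there is $t\in[1,\omega^{-1/\kappa}]$ with
\begin{equation}\label{eqn:t}
n\pi(t)\,t^{\kappa-1}\le2\omega^{-2-b}.
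\end{equation}
Given $X$, let $y$ have the law $Q^t_\mu$ of Lemma \ref{lem:noise} if $|\mu|\le1/3$, and let $y=\mu$ otherwise. This defines a member of $\calP$. In the auxiliary model, $y\sim Q_0^t$ when $|\mu|>1/3$. The laws of the two samples differ by at most $2ne^{-1/(18\alpha^2)}\le2/n$ in total variation.

In the auxiliary model $u\le t$, and the law of $y$ does not depend on $\tau$. Let $P_*$ be obtained by making $X$ and $y$ independent, with the same marginals. The divergence for one observation $(y,D,DX)$ is
\[
E\big[\pi(u)\KL(P_{X|y}\|P_X)\big]\le\pi(t)\,E\,\KL(P_{y|X}\|P_y)\le\pi(t)\,E\,\KL(P_{y|X}\|Q_0^t).
\]
The first step uses $\pi(u)\le\pi(t)$ and the symmetry of mutual information. The second uses that $P_y$ minimizes the average divergence. As $\alpha t^\kappa\le1$ and $\mu$ is Gaussian, Lemma \ref{lem:noise} bounds the last expectation by $Ct^{-1-\kappa}(\alpha t^\kappa)^2$. Multiplying by $n$ and using \eqref{eqn:t} gives \eqref{eqn:fano}.

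\noindent\textbf{Step 3.} We prove (ii).

Every design can be simulated from the full data, so (i) with $\pi\equiv1$ gives the bound for $\omega=n^{-1/(q+b)}$. Now let $\omega=m^{-1/(2+b)}$. Take $\ep$ independent of $X$ with density $e^{-2|x|}$, which satisfies (D). The law of $y$ is again free of $\tau$, and we define $P_*$ as in Step 2.

The density of $P_{X|y}$ with respect to $P_X$ is proportional to $e^{-2|y-\alpha z|}$, where $z=\mu/\alpha$ is standard normal. By the logarithmic Sobolev inequality \citep{gross75}, a law whose log-density with respect to $N(0,1)$ is $a$-Lipschitz has divergence at most $a^2/2$ from $N(0,1)$. Hence $\KL(P_{X|y}\|P_X)\le2\alpha^2$ for \emph{every} value of $y$. Given the responses, the curves are independent. By the chain rule, each recorded curve adds at most $2\alpha^2$ to the divergence, however it was chosen. The total is at most $2m\alpha^2=2c_0^2\omega^{-b}$.

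\noindent\textbf{Step 4.} We prove (iii).

Let $L=2\sqrt{\log n}$, so that $\alpha L\to0$ and $nP(|\mu|>\alpha L)\le2/n$. Put $t=(3\alpha L)^{-1/\kappa}$. Use the two models of Step 2, with the condition $|\mu|\le1/3$ replaced by $|\mu|\le\alpha L$. Under $P_*$, let $y\sim Q^t_0$ independently of $X$. By Lemma \ref{lem:noise}, each recorded response adds at most $Ct^{-1-\kappa}=C(3\alpha L)^q$ to the divergence. The total is at most $Cm(\alpha L)^q\le Cc_0^2\omega^{-b}$.

\noindent\textbf{Step 5.} We prove (iv).

By (ii) we may assume $\omega\ge n^{-1/(q+b)}$. Let $L=2\sqrt{\log n}$ and $p_0=1/(4J+4)$, and take the grid \eqref{eqn:grid} with $\gamma^\kappa=p_0/(\alpha L)$. Draw $\tau^1,\ldots,\tau^J$ independently and uniformly, and let $f_0=\sum_kf^k_{\tau^k}$. Let $\mu_k=\langle X,f^k_{\tau^k}\rangle$ if this is at most $\alpha L$ in absolute value, and $\mu_k=0$ otherwise. Put $\mu_0=0$. The auxiliary model is
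\[
P(y=\pm t_k\,|\,X)=\tfrac12\,t_k^{-1-\kappa}(p_0\pm t_k^\kappa\mu_k),\qquad k=0,\ldots,J,
\]
with the remaining mass at zero. Here $E[y|X]=\sum_k\mu_k$, which is at most $J\alpha L=o(1)$ in absolute value, and $E[|y|^{1+\kappa}|X]=1/4$. Setting $y=\langle X,f_0\rangle$ whenever some $\mu_k$ was truncated therefore gives a member of $\calP$. The laws of the two samples differ by at most $2J/n$.

In the auxiliary model the responses are independent of $(\tau^1,\ldots,\tau^J)$. Given $y=0$, the curve has law $P_X$. Given $y=\pm t_k$, it has density $1\pm t_k^\kappa\mu_k/p_0$ with respect to $P_X$, and so divergence at most $\alpha^2t_k^{2\kappa}/p_0^2$ from $P_X$. Let $n_k$ be the number of units with $|y_i|=t_k$. Since $n\gamma^{-1-\kappa}\ge n\alpha^q\to\infty$, with probability $1-o(1)$ every $n_k$ is within a factor of two of $np_0t_k^{-1-\kappa}$.

Condition on such responses, and on the strata and sample sizes. There are $J+1$ grid points and $J$ strata, so some $t_{k-1}$ and $t_k$ share a stratum. On average, at most $mn_k/n_{k-1}$ curves with $|y_i|=t_k$ are recorded, and only these depend on $\tau^k$. Condition also on the $\tau^l$ with $l\ne k$, and let $P_*$ give these curves the law $P_X$. By \eqref{eqn:grid}, the divergence is at most
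\[
Cm\alpha^2\,t_{k-1}^{1+\kappa}/t_k^{1-\kappa}\le Cm\,\alpha^{q_J}L^{q_J-2}\le Cc_0^2\omega^{-b}.
\]
Step 1, applied to $\tau^k$ and the $k$-th block of coordinates, completes the proof. \hfill$\Box$

\begin{lem}\label{lem:noise}
For $t\ge1$ and $|\mu|\le1/3$ there is a law $Q_\mu^t$ on $[-t,t]$ with mean $\mu$ and $\int|y-\mu|^{1+\kappa}dQ^t_\mu\le1$, such that
\[
\KL(Q^t_\mu\|Q_0^t)\le Ct^{-1-\kappa}(z^2+z^{q+1}),\qquad z=3|\mu|t^\kappa.
\]
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:noise}.}
Let $T=\min\{t,(3|\mu|)^{-1/\kappa}\}\ge1$. Give $Q_\mu^t$ mass $1-T^{-1-\kappa}$ at zero and the density
\[
\tfrac12T^{-2-\kappa}(1+3\mu T^{\kappa-1}y),\qquad|y|\le T.
\]
The mean is $\mu$, and $\int|y|^{1+\kappa}dQ_\mu^t=1/(2+\kappa)$. So the $L^{1+\kappa}$ norm of $y-\mu$ is at most $3^{-1/2}+1/3<1$.

If $z\le1$, then $T=t$, and $\KL$ is at most the $\chi^2$ divergence, which equals $t^{-1-\kappa}z^2/3$. If $z>1$, then $t/T=z^{1/\kappa}$, and the atom contributes a nonpositive term. The continuous part has mass $t^{-1-\kappa}z^q$ and density ratio at most $2z^{1+2/\kappa}$. It contributes at most $t^{-1-\kappa}z^q\log(2z^{1+2/\kappa})\le Ct^{-1-\kappa}z^{q+1}$. \hfill$\Box$

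\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rules}.}
We first note that
\begin{equation}\label{eqn:cost}
M(\pi)\asymp n\sup_{t\ge1}\pi(t)\,t^{-1-\kappa}.
\end{equation}
The upper bound holds because $Eu^{1+\kappa}\le C$ on $\calP$. For the lower bound, take $f_0=0$ and let $\ep=\pm t$ with probability $t^{-1-\kappa}/2$ each, and $\ep=0$ otherwise. Part (a) follows from \eqref{eqn:cost} and \eqref{eqn:char}, since by \eqref{eqn:scale} a constant factor in the range of $t$ changes only the constants.

For (b), put $\gamma=\omega^{-1/\kappa}$ and $W=\omega^{2+b}n\sup_t\pi(t)t^{-1-\kappa}$. There are points $1=x_0<\cdots<x_{J'}=\gamma$, with $J'\le J$, such that $\pi$ is constant on each $(x_{k-1},x_k)$. Apply \eqref{eqn:char} as $t\uparrow x_k$, and the definition of $W$ as $t\downarrow x_{k-1}$. This gives $x_k^{1-\kappa}\le Wx_{k-1}^{1+\kappa}$. Iterating, we find $2\kappa\log\gamma\le(\vartheta^J-1)\log W$, that is, $W\ge\omega^{2-q_J}$.

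Equality is attained on the grid \eqref{eqn:grid} by taking $\pi=\omega^{-2-b}t_k^{1-\kappa}/n$ on $[t_{k-1},t_k)$, with the last value continued to infinity. This is a rule because $\pi\le\omega^{-(q+b)}/n\le1$, and it has $\omega_\pi\le\omega$ by \eqref{eqn:char}. Now use \eqref{eqn:cost}. \hfill$\Box$

\section{The exact minimax constant}\label{sec:sharp}
When $m=o(m_*)$, the second term of \eqref{eqn:main} dominates, and we can find its constant. All responses are seen before any curve is chosen, so it is natural to let the answer depend on their distribution.

Fix a nondegenerate law $Q$ on $\mathbb R$ with mean zero and $\int|y|^{1+\kappa}dQ<1$. Let $\nu$ be a median of $Q$, and let
\[
\sigma=\int|y-\nu|\,dQ(y).
\]
Take any sequence $\eta_n\to0$ with $\eta_n\ge1/n$. Let $\calP_n(Q)$ consist of the members of $\calP$ under which the law of $y$ is within $\eta_n$ of $Q$ in total variation.

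\begin{thm}\label{thm:sharp}
Assume (F) with $j^{1/\beta}s_j\to A>0$, let $r\ge0$, and let $\Gamma$ be known. Suppose that $n\to\infty$ and $n^{c_1}\le m=o(m_*)$ for some $c_1>0$. Then
\begin{multline*}
\inf\ \sup_{P\in\calP_n(Q)}E\|\Gamma^{1/2}(\wt f-f_0)\|^2\\
=(1+o(1))\Big(\frac{2+b}b\,R^2A^{2r+1}\Big)^{\frac b{2+b}}\Big(\frac{\sigma^2}{(1+b)\,m}\Big)^{\frac2{2+b}},
\end{multline*}
where the infimum is over all $m$-designs and all estimators $\wt f$.
\end{thm}

\begin{rmk}
The right side is the risk found by \citet{pinsker80} for Gaussian white noise of variance $\sigma^2/m$. See \citet{meister11} for its counterpart in FLR with Gaussian errors. Here $Q$ need not have a variance. Although the target is a conditional mean, the optimal design samples in proportion to the distance from the \emph{median}. Our lower bound uses the van Trees approach to Pinsker's theorem \citep{belitser95}. The additional ingredient is a submodel in which no response, however extreme, points to a curve with Fisher information appreciably above $\sigma^{-2}$.
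\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Let $\zeta_j=\langle X,e_j\rangle/\sqrt{s_j}$, $\theta_j=\sqrt{s_j}\langle f_0,e_j\rangle$ and $a_j=s_j^{-r-1/2}$. The $\zeta_j$ are independent standard normal variables, and $\mu=\langle X,f_0\rangle=\sum_j\theta_j\zeta_j$. The loss is the squared $\ell^2$ error in $\theta$, and (B) says that $\theta\in\Theta=\{\sum_ja_j^2\theta_j^2\le R^2\}$. Fix a small $\delta>0$, on which constants may depend.

\noindent\textbf{Step 1.} We recall Pinsker's weights \citep[Chapter 3]{tsybakov09}.

Put $v=\sigma^2/m$, $l_j=(1-\phi a_j)_+$ and $v_j=vl_j/(\phi a_j)$, where $\phi>0$ solves $\sum_ja_j^2v_j=R^2$. Direct substitution gives
\[
\Pi:=v\sum_jl_j=\phi^2R^2+v\sum_jl_j^2=\sum_j\frac{vv_j}{v+v_j}.
\]
Let $d$ be the number of positive weights. Since $a_j\sim A^{-r-1/2}j^{1/b}$, Riemann sums give
\[
v\,d^{1+2/b}\to\frac{(1+b)(2+b)}{b}R^2A^{2r+1},\qquad\sum_jl_j\sim\frac d{1+b}.
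\]
So $\Pi$ is asymptotic to the right side of the theorem. Also $\sum_jl_j^2\asymp d$ and $\phi\asymp d^{-1/b}\asymp m^{-1/(2+b)}$.

\noindent\textbf{Step 2.} We prove the upper bound.

Let $Y=y-\nu$. Then $\theta_j=E[Y\zeta_j]$ and $E[|Y|^{1+\kappa}|X]\le C(1+\mu^2)$. In particular $|Y|$ is uniformly integrable, so $E|Y|\to\sigma$ uniformly over $\calP_n(Q)$.

Draw $D_i$ with mean $\pi_i=\min\{1,\rho|Y_i|\}$, where $\rho=(1-\delta)m/(n\sigma)$. If $\sum_iD_i>m$, record nothing and return zero. This has probability at most $e^{-cm}$ and adds $o(\Pi)$ to the risk. Otherwise estimate $\theta_j$ by $l_j\wt\theta_j$, where
\[
\wt\theta_j=\frac1n\sum_{i:D_i=1}\frac{H'_\gamma(Y_i)}{\pi_i}\,\zeta_{ij},\qquad\gamma=n^{\frac1{\kappa(q+b)}}.
\]
This choice gives $\gamma^{-\kappa}=m_*^{-1/(2+b)}=o(\phi)$ and $\gamma^{1-\kappa}/n=1/m_*=o(v)$. By Bessel's inequality,
\[
\sum_j(E\wt\theta_j-\theta_j)^2\le E\big(E[H_\gamma'(Y)-Y|X]\big)^2\le C\gamma^{-2\kappa}.
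\]
As $1-l_j\le\phi a_j$, the squared bias of $(l_j\wt\theta_j)_j$ is at most $(\phi R+C\gamma^{-\kappa})^2=(1+o(1))\phi^2R^2$.

For the variance, put $\Lambda=\sum_jl_j^2\zeta_j^2$. Since $1/\pi_i\le1+1/(\rho|Y_i|)$,
\[
\sum_jl_j^2\,{\rm Var}(\wt\theta_j)\le\frac{\gamma^{1-\kappa}}nE[|Y|^{1+\kappa}\Lambda]+\frac{E[|Y|\Lambda]}{n\rho}.
\]
The first term is $o(v)E\Lambda$, because $E[(1+\mu^2)\zeta_j^2]\le C$. By the Marcinkiewicz--Zygmund inequality, $\|\Lambda-E\Lambda\|_{L^q}\le C\sqrt d=o(E\Lambda)$. The exponents $1+\kappa$ and $q$ are conjugate, so H\"older's inequality gives $E[|Y|\Lambda]=(\sigma+o(1))E\Lambda$. The variance is therefore at most $(1+o(1))(1-\delta)^{-1}v\sum_jl_j^2$, and the risk is at most $(1+o(1))\Pi/(1-\delta)$.

\noindent\textbf{Step 3.} We construct a least favorable submodel.

Let $h(y)={\rm sign}(y-\nu)$ for $y\neq\nu$. Choose $h(\nu)\in[-1,1]$ so that $\int h\,dQ=0$, which is possible because $\nu$ is a median. Then $\int yh(y)\,dQ=\sigma$. Let $\chi$ be a smooth odd function with $|\chi|\le\delta$, $|\chi'|\le1$, and $\chi(x)=x$ for $|x|\le\delta/2$. In the auxiliary model, $(X,y)$ has density
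\[
p_\theta(X,y)=1+h(y)\,\chi(\mu/\sigma)
\]
with respect to $P_X\otimes Q$. Its marginals are $P_X$ and $Q$, because $h(y)$ and $\chi(\mu/\sigma)$ both have mean zero. When $|\mu|\le\sigma\delta/2$, we have $E[y|X]=\mu$ and, for small $\delta$,
\[
\big(E[|y-\mu|^{1+\kappa}|X]\big)^{\frac1{1+\kappa}}\le\Big((1+\delta)\int|y|^{1+\kappa}dQ\Big)^{\frac1{1+\kappa}}+\frac{\sigma\delta}2\le1.
\]
Setting $y=\mu$ whenever $|\mu|>\sigma\delta/2$ gives a model $P_\theta$, which lies in $\calP$ if $\theta\in\Theta$.

Run any $m$-design in the auxiliary model. The law of the responses is free of $\theta$, and given $y_i$ the curve $X_i$ has density $p_\theta(\cdot,y_i)$. So the likelihood ratio of the collected data against $\theta=0$ is the product of $p_\theta(X_i,y_i)$ over the recorded units. The score for $\theta_j$ is a sum of at most $m$ martingale differences, each with conditional variance
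\[
\int\frac{h(y_i)^2\chi'(\mu/\sigma)^2\zeta_j^2}{\sigma^2\,p_\theta(X,y_i)}\,dP_X\le\frac1{(1-\delta)\sigma^2}.
\]
The Fisher information for $\theta_j$ is thus at most $1/\{(1-\delta)v\}$, for every $\theta$ and every design.

\noindent\textbf{Step 4.} We prove the lower bound.

Let $\theta_j=\sqrt{v_j}\,\xi_j$. Here the $\xi_j$ are i.i.d. with a smooth, compactly supported density, $E\xi_j^2\le1-\delta$, and Fisher information at most $1/(1-2\delta)$. Such a density is obtained by multiplying that of $N(0,1-3\delta/2)$ by the square of a wide smooth cutoff and normalizing. The van Trees inequality \citep{gill95} says that the Bayes risk for $\theta_j$ is at least the reciprocal of the sum of the average information in the data and the information in the prior. In the auxiliary model, the total Bayes risk is therefore at least
\[
\sum_{j\le d}\Big(\frac1{(1-\delta)v}+\frac1{(1-2\delta)v_j}\Big)^{-1}\ge(1-2\delta)\Pi.
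\]

It remains to pass to $\calP_n(Q)$. Projecting an estimate onto $\Theta$ does not increase its risk, so we may assume that the loss is bounded. We have $a_j^2v_j\le v/\phi^2\le C/d$, so Hoeffding's inequality shows that $\theta\notin\Theta$ has prior probability at most $e^{-cd}$. On the support of the prior, $\sum_j\theta_j^2\le Cvd/\phi\le Cd^{-1/b}$, and hence
\[
nP(|\mu|>\sigma\delta/2)\le2n\exp(-cd^{1/b}).
\]
Since $d$ grows at least like a power of $n$, both bounds are eventually smaller than any power of $1/n$. So for $\theta\in\Theta$ in the support of the prior, $P_\theta$ lies in $\calP_n(Q)$, and its risk differs from the auxiliary risk by $o(\Pi)$. The minimax risk is at least $(1-2\delta-o(1))\Pi$. Letting $\delta\to0$ here and in Step 2 proves the theorem. \hfill$\Box$

\section{Sampling curves for regression in an RKHS}\label{sec:rkhs}
Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel has an injective integral operator $\mathcal L$ on $L^2[0,1]$. Replace the penalty in \eqref{eqn:est} by $\lambda\|f\|^2_{\mathcal H}$. As in \citet{cai12} and \citet{peng24}, the substitution $f=\mathcal L^{1/2}g$ turns this into \eqref{eqn:est} with predictor $\mathcal L^{1/2}X$. The responses are unchanged, and observing $X$ is equivalent to observing $\mathcal L^{1/2}X$. Theorems \ref{thm:upper}--\ref{thm:sharp} therefore hold with the assumptions placed on $\mathcal L^{1/2}X$ and $\mathcal L^{-1/2}f_0$. The squared error in Theorem \ref{thm:upper} becomes
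\[
\|\Gamma^{1/2}(\wh f-f_0)\|^2+\lambda\|\wh f-f_0\|^2_{\mathcal H}.
\]
For $r=0$, the optimal squared prediction error from $m$ observations with finite-variance noise is of order $m^{-1/(1+\beta)}$ \citep{cai12}. We obtain the same order from $m$ curves for every $\kappa\in(0,1]$, provided that they are chosen among $n\ge m^{(q+2\beta)/(2+2\beta)}$ responses. Under (F), no smaller order of $n$ suffices.

\section{Conclusion}\label{sec:con}
Under a $(1+\kappa)$-th moment, prediction accuracy $\omega$ in functional linear regression requires an order of $\omega^{-(q+b)}$ responses but only $\omega^{-(2+b)}$ curves. A weighted adaptive Huber estimator meets both requirements at once when curves are recorded with probability proportional to the size of the response. When $\kappa<1$, uniform sampling, selection by the curves, and any fixed number of strata all lose a polynomial factor.

The results have three limitations. The weighted Huber estimator matches the lower bounds for $r\le1/2$, the usual range for Tikhonov regularization. Its tuning parameters depend on $\kappa$, $r$ and $\beta$. The exact constant is attained by a different estimator, which uses $\Gamma$, and we have not determined the constant when $\Gamma$ is unknown.

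\begin{thebibliography}{99}\small
\bibitem[Belitser and Levit(1995)]{belitser95} Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} 4, 259--273.
\bibitem[Bousquet(2002)]{bousquet02} Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 495--500.
\bibitem[Cai and Yuan(2012)]{cai12} Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107, 1201--1216.
\bibitem[Fithian and Hastie(2014)]{fithian14} Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann. Statist.} 42, 1693--1724.
\bibitem[Gill and Levit(1995)]{gill95} Gill, R. D. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
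\bibitem[Gross(1975)]{gross75} Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1061--1083.
\bibitem[Hall and Horowitz(2007)]{hall07} Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35, 70--91.
\bibitem[Hansen and Hurwitz(1943)]{hansen43} Hansen, M. H. and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. \emph{Ann. Math. Statist.} 14, 333--362.
\bibitem[He and Yan(2022)]{he22} He, S. and Yan, X. (2022). Functional principal subspace sampling for large scale functional data analysis. \emph{Electron. J. Statist.} 16, 2621--2682.
\bibitem[Horvitz and Thompson(1952)]{horvitz52} Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.
\bibitem[Ledoux and Talagrand(1991)]{ledoux91} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
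\bibitem[Li and Neykov(2026)]{li26} Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
\bibitem[Liu et~al.(2023)]{liu23} Liu, H., You, J. and Cao, J. (2023). Functional L-optimality subsampling for functional generalized linear models with massive data. \emph{J. Mach. Learn. Res.} 24(219), 1--41.
\bibitem[Meister(2011)]{meister11} Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. \emph{Ann. Statist.} 39, 1471--1495.
\bibitem[Mendelson(2015)]{mendelson15} Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62, Article 21.
\bibitem[Neyman(1938)]{neyman38} Neyman, J. (1938). Contribution to the theory of sampling human populations. \emph{J. Amer. Statist. Assoc.} 33, 101--116.
\bibitem[Peng et~al.(2024)]{peng24} Peng, L., Liu, X. and Lian, H. (2024). Functional adaptive Huber linear regression. arXiv:2409.11053.
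\bibitem[Perchet et~al.(2016)]{perchet16} Perchet, V., Rigollet, P., Chassang, S. and Snowberg, E. (2016). Batched bandit problems. \emph{Ann. Statist.} 44, 660--681.
\bibitem[Pinelis and Sakhanenko(1986)]{pinelis86} Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30, 143--148.
\bibitem[Pinsker(1980)]{pinsker80} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16, 120--133.
\bibitem[Sun et~al.(2020)]{sun20} Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115, 254--265.
\bibitem[Tajdini et~al.(2026)]{tajdini26} Tajdini, A., Lee, J. C. H., Scarlett, J. and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.
\bibitem[Tao et~al.(2020)]{tao20} Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. \emph{J. Amer. Statist. Assoc.} 115, 1946--1959.
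\bibitem[Tsybakov(2009)]{tsybakov09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang(2020)]{wang20} Wang, H. (2020). Logistic regression for massive data with rare events. \emph{Proc. 37th International Conference on Machine Learning}.
\bibitem[Wu et~al.(2026)]{wu26} Wu, J., Luo, S. and Zhang, J.-T. (2026). Transfer learning for robust functional linear regression. arXiv:2612.09977.
\bibitem[Zhou et~al.(2002)]{zhou02} Zhou, H., Weaver, M. A., Qin, J., Longnecker, M. P. and Wang, M. C. (2002). A semiparametric empirical likelihood method for data from an outcome-dependent sampling scheme with a continuous outcome. \emph{Biometrics} 58, 413--421.
\end{thebibliography}
\end{document}
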